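\documentclass[11pt,reqno]{article}
\usepackage{amsfonts, amsthm, amsmath, amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\mathbb C^+}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Kerov's interlacing sequences and\\ permutation invariant random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bufetov proved that Kerov's diagram of a Wigner or Wishart matrix converges to the continual Young diagram whose transition measure is the limit spectral law. We study how far this extends if independence is replaced by permutation invariance and a second moment bound. For a compactly supported law it is enough that the mean spectral distributions of the matrix and of one proper corner of proportional size have limits related by free compression. This condition is also necessary for the corner to have the corresponding limit shape. For large matrices, an error $\eps$ in the two distributions gives a mean error $O(1/\log(1/\eps))$ in the diagram, and an example shows that this order is exact for the semicircle and Marchenko--Pastur laws. The limit shape theorem for the whole matrix remains true for every law determined by its moments, whereas every indeterminate Hamburger moment problem has a solution for which it fails.
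\end{abstract}

\section{Introduction}

Let $A$ be a real symmetric $n\times n$ matrix with eigenvalues $x_1,\dots,x_n$, and let $y_1,\dots,y_{n-1}$ be the eigenvalues of its upper left corner $\hat A$ of size $n-1$. The two sequences interlace, and Kerov \cite{Ker} encodes them by the \emph{rectangular Young diagram}
\[
w^A(x)=\sum_{i=1}^n|x-x_i|-\sum_{j=1}^{n-1}|x-y_j|.
\]
For a probability measure $\mu$ on $\R$ put $G_\mu(z)=\int(z-x)^{-1}d\mu(x)$. If $\mu$ has a finite second moment, put also
\begin{equation}\label{defOmega}
\Omega_\mu(x)=-\frac2\pi\int_0^\infty\log\bigl(y\,|G_\mu(x+iy)|\bigr)\,dy .
\end{equation}
For compactly supported $\mu$ this is the continual Young diagram with transition measure $\mu$ (see Section 2). The semicircle law gives the Vershik--Kerov--Logan--Shepp curve $\Omega$, and the Marchenko--Pastur laws give the curves $\Omega_\alpha$ of \cite{Buf}.

Write $\|\cdot\|$ for the supremum norm on $\R$. Bufetov \cite{Buf} proved that $\|w^{A_N}-\Omega_\mu\|\to0$ in probability when $A_N$ is a normalized Wigner or Wishart matrix, built from i.i.d.\ variables with all moments finite, and $\mu$ is its limit spectral law. His last remark, based on examples from \cite{Ker1}, is that the limit spectral law does not in general determine the limit of the diagrams. We show that, once the rows are put in random order, \emph{two} spectral laws can determine it, and we construct examples that mark the limits of this principle.

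Call a random real symmetric $N\times N$ matrix $A_N$ \emph{admissible} if its law is invariant under simultaneous permutations of rows and columns and
\begin{equation}\label{second}
N^{-1}\,\E\tr A_N^2\le B .
\end{equation}
For a sequence $(A_N)$ the constant $B$ must not depend on $N$. No independence is assumed. For instance, $A_N$ may be a deterministic matrix conjugated by a uniform permutation. For $0<t\le1$ let $A_{N,t}$ be the upper left corner of size $\lceil tN\rceil$, let $w_{N,t}$ be its diagram, and let $\rho_{N,t}$ be the \emph{mean} of its empirical spectral distribution. We omit $t$ when $t=1$.

The \emph{free compression} $\mu_t$ of a compactly supported law $\mu$ is defined through the $R$-transform by $R_{\mu_t}(g)=R_\mu(tg)$. The definition extends to all laws by continuity (Section 2). If $\mu$ is the standard semicircle law, then $\mu_t$ is the semicircle law of variance $t$.

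\begin{theorem}\label{th1}
Let $\mu$ be compactly supported, let $0<t<1$, and let $(A_N)$ be admissible. The following are equivalent.

a) $\rho_N\to\mu$ and $\rho_{N,t}\to\mu_t$ weakly.

b) $\|w_{N,t}-\Omega_{\mu_t}\|\to0$ in probability.

c) For every $0<s\le1$, $\|w_{N,s}-\Omega_{\mu_s}\|\to0$ in probability.
\end{theorem}

Thus, if an admissible matrix and its half-size corner obey the semicircle law in the mean, with variances $1$ and $1/2$, then $w_N\to\Omega$ in probability. Both theorems of \cite{Buf} become consequences of the classical Wigner and Marchenko--Pastur laws (Section 6).

The earlier limit shape theorems for random matrices that we know of use independence or invariance under a continuous group. Kerov \cite{Ker1} restricted a Wigner matrix to a random hyperplane. Erd\H os and Schr\"oder \cite{ES} showed that the diagram of a Wigner matrix fluctuates on the scale $N^{-1/2}$; see also \cite{Sod}, and \cite{CE} for sample covariance matrices. The result closest to ours is due to Fujie and Hasebe \cite{FH}, who settled a conjecture from \cite{GY}. For unitarily invariant matrices whose spectral moments are bounded in mean and converge in probability to those of $\mu$, they proved that the moments of the diagram converge to those of $\Omega_\mu$. Sufficient conditions for random corners of structured matrices to follow the free compression are given in \cite{AF} and \cite{Kun}. Here we take this property as the hypothesis.

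\begin{remark}
No hypothesis in the implication a)$\Rightarrow$c) can be omitted. A diagonal matrix with i.i.d.\ semicircular entries is admissible and $\rho_N$ is the semicircle law, but $w_N(x)=|x-A_N(N,N)|$. So the second size is needed. Next, take a normalized Wigner matrix and either replace its last row and column by zeros or add $1$ to all its entries. Neither operation affects a), and both destroy the convergence $w_N\to\Omega$. The first violates only the invariance, and the second only \eqref{second}.
\end{remark}

The next theorem finds the exact stability of this implication. It is logarithmic, in contrast with the power rate for independent entries. Let $d$ denote the L\'evy distance.

\begin{theorem}\label{th2}
Let $\mu$ be compactly supported and let $0<t<1$.

a) There is $C=C(\mu,t,B)$ with the following property. If $A_N$ is admissible, $1/N\le\eps\le1/2$, $d(\rho_N,\mu)\le\eps$ and $d(\rho_{N,t},\mu_t)\le\eps$, then
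\[
\E\|w_N-\Omega_\mu\|\le\frac{C}{\log(1/\eps)} .
\]

b) Suppose that on some interval $\mu$ dominates a positive multiple of Lebesgue measure, as the semicircle and Marchenko--Pastur laws do. There are $c,\eps_0,B>0$, depending only on $\mu$ and $t$, such that for every $0<\eps\le\eps_0$ some admissible sequence with this $B$ satisfies
\[
\limsup_{N\to\infty}d(\rho_{N,s},\mu_s)<\eps\quad\text{for all }s\in[t,1],
\qquad
\mathbf P\Bigl(\|w_N-\Omega_\mu\|\ge\frac{c}{\log(1/\eps)}\Bigr)\to1 .
\]
\end{theorem}

For laws with unbounded support the principle can fail altogether. The obstruction comes from the Hamburger moment problem.

\begin{theorem}\label{th3}
a) Let $\mu$ have all moments and be determined by them. If $(A_N)$ is admissible, $\rho_N\to\mu$, and $\rho_{N,t}\to\mu_t$ for one $t\in(0,1)$, then $\|w_N-\Omega_\mu\|\to0$ in probability.

b) Let $\mu$ have a finite second moment, and let the density $f$ of its absolutely continuous part satisfy Krein's condition
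\begin{equation}\label{krein}
\int_\R\frac{\log f(x)}{1+x^2}\,dx>-\infty .
\end{equation}
Then there are $c>0$ and an admissible sequence such that, for every $0<s\le1$, the empirical spectral distribution of $A_{N,s}$ converges to $\mu_s$ in probability, and yet $\mathbf P(\|w_N-\Omega_\mu\|\ge c)\to1$.

c) The implication in a) holds for all laws with a given moment sequence if and only if this sequence is determinate.
\end{theorem}

For example, for the density proportional to $e^{-|x|^p}$ the implication is true when $p\ge1$ and false when $0<p<1$. We do not classify the individual indeterminate laws that violate \eqref{krein}.

Section 2 collects facts about diagrams and free compression. Theorems \ref{th1}, \ref{th2} and \ref{th3} are proved in Sections 3, 4 and 5. Section 6 returns to Wigner and Wishart matrices.

\section{Continual Young diagrams and free compression}

We write $m_k(\mu)$ for the moments of $\mu$, $W$ for the $L^1$ Wasserstein distance, and $\Cp$ for the upper half-plane. The constants $C,c$ may change from line to line.

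Let $\nu^A$ be the spectral measure of $A$ at the last basis vector, so that $m_k(\nu^A)=(A^k)_{nn}$. By Cramer's rule,
\begin{equation}\label{cramer}
G_{\nu^A}(z)=\frac{\det(z-\hat A)}{\det(z-A)} .
\end{equation}
Define polynomials $P_k(m_1,\dots,m_k)$ by $\log(1+\sum_{k\ge1}m_kz^k)=\sum_{k\ge1}P_kz^k/k$. Note that $P_k-km_k$ does not depend on $m_k$. Expanding \eqref{cramer} at infinity gives
\begin{equation}\label{newton}
\tr A^k-\tr\hat A^k=P_k\bigl(m_1(\nu^A),\dots,m_k(\nu^A)\bigr).
\end{equation}
We need the following quantitative form of the Markov--Krein correspondence \cite{Ker}.

\begin{lemma}\label{diagram}
We have $w^A=\Omega_{\nu^A}$. If $\mu,\nu$ have finite second moments, then $\Omega_\mu$ and $\Omega_\nu$ are $1$-Lipschitz, and
\begin{gather}
\|\Omega_\nu-\Omega_\mu\|\le C\bigl(m_2(\mu)+m_2(\nu)\bigr)^{3/7}\,W(\mu,\nu)^{1/7},\label{holder}\\
\log G_\nu(z)-\log G_\mu(z)=\frac12\int_\R\frac{\Omega_\nu(x)-\Omega_\mu(x)}{(z-x)^2}\,dx,\qquad z\in\Cp,\label{MK}
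\end{gather}
where $C$ is absolute and the logarithms are principal. In particular,
\begin{equation}\label{inverse}
\|\Omega_\nu-\Omega_\mu\|\ge\frac{2\im z}{\pi}\,\bigl|\log G_\nu(z)-\log G_\mu(z)\bigr| .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{cramer} and $\int_0^\infty\log(|a+iy|/y)\,dy=\pi|a|/2$.

Every finitely supported $\nu$ has the form $\nu^A$. For such $\nu$ the function $\Omega_\nu$ is $1$-Lipschitz and equals $|x-m_1|$ for large $|x|$. Hence $\Omega_\nu(x)-|x-m_1|$ is nonnegative and does not increase as $x$ moves away from $m_1$. Its integral is $\tr A^2-\tr\hat A^2-m_1^2=2(m_2-m_1^2)$. Therefore
\begin{equation}\label{tail}
0\le\Omega_\nu(x)-|x-m_1|\le\frac{2m_2}{|x-m_1|}.
\end{equation}
For any $\nu$, Jensen's inequality applied to $-y\im G_\nu(x+iy)$ gives
\begin{equation}\label{twosided}
(1+V/y^2)^{-1}\le y|G_\nu(x+iy)|\le1,\qquad V=\int(x-v)^2d\nu(v).
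\end{equation}
Approximate $\nu$ weakly by finitely supported measures with convergent second moments. By \eqref{twosided} and dominated convergence in \eqref{defOmega}, the Lipschitz bound and \eqref{tail} extend to $\nu$.

To prove \eqref{holder}, rescale so that $m_2(\mu)+m_2(\nu)=1$. Then $W=W(\mu,\nu)\le2$. Let $R\ge2$. For $|x|\ge R$, \eqref{tail} gives $|\Omega_\nu(x)-\Omega_\mu(x)|\le W+4/R$. For $|x|\le R$, both integrands in \eqref{defOmega} are at most $\log(1+4R^2/y^2)$ in absolute value, so the ranges $y<R^{-2}$ and $y>R^3$ contribute at most $C/R$. Since $|G_\nu-G_\mu|\le W/y^2$, \eqref{twosided} shows that the integrands differ by at most $(W/y)(1+4R^2/y^2)$. So the remaining range contributes at most $CWR^6$. Now take $R=\max(2,W^{-1/7})$.

For finitely supported $\nu$, \eqref{cramer} reads $\log G_\nu(z)=-\frac12\int\log(z-x)\,\Omega_\nu''(x)\,dx$. Two integrations by parts give \eqref{MK} for such measures, and \eqref{holder} extends it to the general case.
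\end{proof}

If $\mu$ is supported on $[-K,K]$, approximation shows that $\Omega_\mu(x)=|x-m_1(\mu)|$ for $|x|\ge K$. Formula \eqref{MK} with $\nu=\delta_0$ then says that $\mu$ is the transition measure of $\Omega_\mu$.

Put $\nu_{N,t}=\nu^{A_{N,t}}$ and $\nu_N=\nu_{N,1}$. For an admissible matrix,
\begin{equation}\label{mean}
\E\nu_{N,t}=\rho_{N,t},\qquad \E\,m_2(\nu_{N,t})\le B .
\end{equation}

\begin{lemma}\label{equiv}
Let $(A_N)$ be admissible and $m_2(\lambda)<\infty$. Then $\|w_{N,t}-\Omega_\lambda\|\to0$ in probability if and only if $\nu_{N,t}\to\lambda$ weakly in probability.
\end{lemma}

\begin{proof}
The ``only if'' part follows from \eqref{inverse}. Conversely, the variables $m_2(\nu_{N,t})$ are tight by \eqref{mean}, and on a set of measures with bounded second moments weak convergence implies convergence in $W$. It remains to apply \eqref{holder}.
\end{proof}

We turn to free compression. Let $\chi_K(x)=\max(-K,\min(x,K))$, and let $\mu^{[K]}$ be the image of $\mu$ under $\chi_K$. Recall the rank inequality: if two symmetric $n\times n$ matrices differ by a matrix of rank $r$, then their spectral distribution functions differ by at most $r/n$.

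Let $Q_m(\lambda)=O\diag(x_1,\dots,x_m)O^{T}$, where the $x_i$ are i.i.d.\ with law $\lambda$ and $O$ is an independent Haar orthogonal matrix. For compactly supported $\lambda$, asymptotic freeness \cite{Voi,CS} and the compression formula \cite[Lecture 14]{NS} give the following fact.

\medskip\noindent
(F) \emph{If $m\to\infty$ and $n/m\to t\in(0,1]$, then the mean spectral distribution of the $n\times n$ corner of $Q_m(\lambda)$ converges weakly to $\lambda_t$.}
\medskip

In particular, $\lambda_t$ is supported in the convex hull of the support of $\lambda$. Coupling two samples and using the rank inequality, we get
\begin{equation}\label{TV}
d(\lambda_t,\lambda'_t)\le t^{-1}\sup_{Z\subset\R}|\lambda(Z)-\lambda'(Z)| .
\end{equation}
So for an arbitrary law $\lambda$ we may define $\lambda_t=\lim_{K\to\infty}(\lambda^{[K]})_t$. By the rank inequality, (F) and \eqref{TV} hold for all laws.

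The identities in the next lemma are known in equivalent forms (see \cite{BB}, \cite{ST}). Put $U_\mu(z)=\int\log(z-x)\,d\mu(x)$ and $\mathcal H(t)=-t\log t-(1-t)\log(1-t)$.

\begin{lemma}\label{free}
Let $0<t<1$. For any law $\mu$ and any $z\in\Cp$,
\begin{equation}\label{sub}
tG_{\mu_t}(z)=G_\mu(z+b),\qquad\text{where}\quad b=\frac{1-t}{tG_{\mu_t}(z)} .
\end{equation}
If $\mu$ is compactly supported, then \eqref{sub} also holds for large real $z$, and for such $z$
\begin{equation}\label{potential}
U_\mu(z+b)-tU_{\mu_t}(z)=(1-t)\log b+\mathcal H(t).
\end{equation}
If $\mu$ has all moments, then so does $\mu_t$, its moments are polynomials in $t$, and
\begin{equation}\label{flow}
\frac{d}{dt}\bigl(t\,m_k(\mu_t)\bigr)=P_k\bigl(m_1(\mu_t),\dots,m_k(\mu_t)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be compactly supported, let $z$ be large, and put $g=tG_{\mu_t}(z)$. Then $z=t/g+R_\mu(g)$, so $z+b=1/g+R_\mu(g)$, which is \eqref{sub}. Since $\im b>0$ for $z\in\Cp$, the identity continues analytically to $\Cp$. It passes to weak limits, and so holds for all laws.

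The derivative in $z$ of the left side of \eqref{potential} is $g(1+b')-g=(1-t)b'/b$, which is the derivative of the right side. The difference of the two sides tends to $0$ as $z\to\infty$, because $b\sim(1-t)z/t$. This proves \eqref{potential}.

Now differentiate \eqref{potential} in $t$ at fixed $z$. The terms containing $\partial b/\partial t$ cancel, and we obtain
\[
\frac{\partial}{\partial t}\bigl(tU_{\mu_t}(z)\bigr)=\log b-\log\frac{1-t}t=-\log G_{\mu_t}(z).
\]
Expansion in powers of $1/z$ gives \eqref{flow}. By the moment--cumulant formula, $m_k(\mu_t)$ is a universal polynomial in $t,m_1(\mu),\dots,m_k(\mu)$. Applying this to $\mu^{[K]}$ and letting $K\to\infty$, we get the last assertion for every law with all moments.
\end{proof}

\section{Proof of Theorem \ref{th1}}

The main step is a lower bound. The first moment at which a corner departs from the free compression has even order and exceeds the free value, and the excess is an integral of a variance.

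\begin{lemma}\label{excess}
Let $(A_N)$ be admissible, and suppose that all moments of $\rho_N$ are finite and converge to those of $\mu$. Every subsequence contains a further one along which
\[
\E\,m_k(\nu_{N,s})\to a_k(s),\qquad \Var m_k(\nu_{N,s})\to v_k(s),\qquad k\ge1,\quad 0<s\le1,
\]
where $a_k,v_k$ are polynomials. If $r\ge1$ and $v_j\equiv0$ for all $j<r$, then $a_k(s)=m_k(\mu_s)$ for $k<2r$, and
\begin{equation}\label{gap}
a_{2r}(t)-m_{2r}(\mu_t)=r\,t^{2r-1}\int_t^1\frac{v_r(s)}{s^{2r}}\,ds,\qquad 0<t\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $A^{(n)}$ be the $n\times n$ corner of $A_N$, and put $M_k(n)=m_k(\nu^{A^{(n)}})$. By Jensen's inequality, invariance and interlacing,
\begin{equation}\label{Lq}
\E M_k(n)^{2q}\le\frac1n\,\E\tr (A^{(n)})^{2kq}\le\frac Nn\,m_{2kq}(\rho_N),\qquad q=1,2,\dots
\end{equation}
Expand $M_k(n)$ as the sum of the products $A_N(n,i_1)A_N(i_1,i_2)\cdots A_N(i_{k-1},n)$ over $i_1,\dots,i_{k-1}\le n$. For fixed $N$, the mean of a product depends only on the pattern of coincidences among $n,i_1,\dots,i_{k-1}$. A pattern with $l$ distinct values other than $n$ occurs $(n-1)\cdots(n-l)$ times. The same applies to $M_k(n)^2$. Hence $\E M_k(n)$ and $\E M_k(n)^2$ are polynomials in $n/N$ of degree at most $2k$, with coefficients depending on $N$. By \eqref{Lq} they are bounded for $N/2\le n\le N$, so Lagrange interpolation shows that the coefficients are bounded. We pass to a subsequence along which all the coefficients converge. This gives $a_k$ and $v_k$.

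Let $n=\lceil sN\rceil$. By \eqref{newton} and invariance,
\begin{equation}\label{step}
n\,\E M_k(n)-(n-1)\,\E M_k(n-1)=\E P_k\bigl(M_1(n),\dots,M_k(n)\bigr).
\end{equation}
The left side tends to $(sa_k(s))'$. For the right side, put $\Delta_j=M_j(n)-\E M_j(n)$, and consider the formal series $a=1+\sum_j\E M_j(n)z^j$ and $\Delta=\sum_j\Delta_jz^j$. We have
\[
\log(a+\Delta)=\log a+\frac\Delta a-\frac{\Delta^2}{2a^2}+\dotsb
\]
The term $\Delta/a$ has mean zero. Let $k\le2r$. In the coefficient of $z^k$, every monomial of degree at least two in the $\Delta_j$ contains a factor with $j<r$, except for the monomial $-\Delta_r^2/2$ when $k=2r$. The means of the monomials containing such a factor tend to zero, by the Cauchy--Schwarz inequality, \eqref{Lq} and $v_j\equiv0$. Thus \eqref{step} gives
\[
(sa_k)'=P_k(a_1,\dots,a_k)-r\,v_r\mathbf 1_{k=2r},\qquad k\le2r .
\]
Put $D_k(s)=a_k(s)-m_k(\mu_s)$, so that $D_k(1)=0$. If $D_j\equiv0$ for $j<k$, then subtracting \eqref{flow} gives $(sD_k)'=kD_k-rv_r\mathbf 1_{k=2r}$, that is,
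\[
(s^{1-k}D_k)'=-r\,s^{-k}v_r\mathbf 1_{k=2r}.
\]
Both assertions follow by induction on $k$.
\end{proof}

\begin{proposition}\label{det}
Let $\mu$ have all moments, let $(A_N)$ be admissible, and let $\rho_N\to\mu$ and $\rho_{N,t}\to\mu_t$ for some $t\in(0,1)$. Then $\|w_{N,s}-\Omega_{\mu_s}\|\to0$ in probability for every $s\in(0,1]$ such that $\mu_s$ is determined by its moments.
\end{proposition}

\begin{proof}
Choose $K_N\to\infty$ so slowly that all moments of $\rho_N^{[K_N]}$ converge to those of $\mu$. Put $\tilde A_N=\chi_{K_N}(A_N)$, and mark the objects built from it by a tilde. The pair $(A_N,\tilde A_N)$ is permutation invariant, and $\E\rank(A_N-\tilde A_N)\le NB/K_N^2$. The resolvents of the corners of these two matrices differ by a matrix of rank at most $\rank(A_N-\tilde A_N)$ and norm at most $2/\im z$. The sum of the absolute values of the diagonal entries is at most the trace norm, so invariance gives
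\[
\E|G_{\nu_{N,s}}(z)-G_{\tilde\nu_{N,s}}(z)|\le\frac{2B}{sK_N^2\im z}\to0,\qquad z\in\Cp .
\]
By \eqref{mean} and Lemma \ref{equiv} we may therefore replace $A_N$ by $\tilde A_N$, and Lemma \ref{excess} applies.

The moments of $\rho_{N,t}$ are now bounded by \eqref{Lq}, so weak convergence gives $a_k(t)=m_k(\mu_t)$ for all $k$. Suppose that some $v_r$ is not identically zero, and take the least such $r$. The polynomial $v_r$ is nonnegative on $[t,1]$, so the right side of \eqref{gap} is positive. This is a contradiction.

Hence all $v_k$ vanish and $a_k(s)=m_k(\mu_s)$ for all $k$, whichever subsequence was taken. Thus $m_k(\nu_{N,s})\to m_k(\mu_s)$ in probability. If $\mu_s$ is determinate, it follows that $\nu_{N,s}\to\mu_s$ weakly in probability, and Lemma \ref{equiv} finishes the proof.
\end{proof}

Compactly supported laws are determinate, so Proposition \ref{det} proves a)$\Rightarrow$c). The implication c)$\Rightarrow$b) is trivial.

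\begin{proof}[Proof of b)$\Rightarrow$a)]
We use a Schur complement argument of the usual cavity type. By Lemma \ref{equiv}, $\nu_{N,t}\to\mu_t$ in probability, and so $\rho_{N,t}\to\mu_t$. Fix $z\in\Cp$ and put
\[
\gamma=G_{\mu_t}(z),\qquad L=z-A_N,\qquad n=\lceil tN\rceil,\qquad \kappa=\binom Nn\Big/\binom N{n-1}\to\frac{1-t}t .
\]
For $S\subset\{1,\dots,N\}$ let $\Gamma^S$ be the inverse of the principal submatrix $L_S$, extended by zeros to an $N\times N$ matrix. Its norm is at most $1/\im z$. Let $\Gamma_m$ be the average of $\Gamma^S$ over all $S$ of size $m$. If $T\subset S$ and $|S\setminus T|=1$, then $\Gamma^S-\Gamma^T$ has rank one. So $\Gamma_n-\Gamma_{n-1}$ has trace norm at most $2/\im z$.

Let $|T|=n-1$. The rows of $1-L\Gamma^T$ indexed by $T$ vanish, and for $i\notin T$ block inversion gives
\[
\Gamma^{T\cup\{i\}}_{ij}=\Gamma^{T\cup\{i\}}_{ii}\,(1-L\Gamma^T)_{ij},\qquad 1\le j\le N .
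\]
Let $D^T$ be the diagonal matrix with entries $\Gamma^{T\cup\{i\}}_{ii}-\gamma$ for $i\notin T$ and $0$ for $i\in T$. Averaging over $T$, we get
\[
\kappa\,\Gamma_n=\gamma\,(1-L\Gamma_{n-1})+\avg_{|T|=n-1}D^T(1-L\Gamma^T).
\]
Each $\Gamma^{T\cup\{i\}}_{ii}$ is distributed as $G_{\nu_{N,t}}(z)$, so $\E\|D^T\|_{HS}^2=o(N)$. By \eqref{second}, $\E\|1-L\Gamma^T\|_{HS}^2=O(N)$. Hence the last term has mean trace norm $o(N)$, and
\[
(z+\kappa/\gamma-A_N)\,\Gamma_{n-1}=1+\mathcal E,
\]
where $\mathcal E$ also has mean trace norm $o(N)$. Multiply by $(z+\kappa/\gamma-A_N)^{-1}$, whose norm is at most $1/\im z$, and apply $N^{-1}\E\tr$. Since $N^{-1}\E\tr\Gamma_{n-1}\to t\gamma$, we obtain
\[
G_{\rho_N}(z+b)\to t\gamma=G_\mu(z+b)
\]
with $b$ as in \eqref{sub}. The points $z+b$ fill an open subset of $\Cp$, so $\rho_N\to\mu$.
\end{proof}

\section{Proof of Theorem \ref{th2}}

\subsection*{The upper bound}

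We replace Lemma \ref{excess} by an inequality that holds for every matrix. Bounding the coefficients of a polynomial by its values at positive points is the device behind capacity inequalities (see, e.g., \cite{AO}). We vary the point in order to extract the diagonal of the resolvent.

\begin{lemma}\label{logdet}
Let $L$ be a positive definite $N\times N$ matrix, $b>0$, $1\le n\le N$, and $G=(L+b)^{-1}$. Then
\begin{multline*}
\frac12\sum_{i=1}^N\Bigl(bG_{ii}-1+\frac nN\Bigr)^2\\
\le\log\det(L+b)-\avg_{|S|=n}\log\det L_S-(N-n)\log b-\log\binom Nn .
\end{multline*}
\end{lemma}

\begin{proof}
For $\xi\in\R^N$ put $b_i=be^{-\xi_i}$ and
\[
\psi(\xi)=\log\det\bigl(L+\diag(b_i)\bigr)=\log\sum_S\det L_S\prod_{i\notin S}b_i .
\]
Keep only the terms with $|S|=n$ and use the inequality between arithmetic and geometric means:
\[
\psi(\xi)\ge\log\binom Nn+\avg_{|S|=n}\log\det L_S+(N-n)\log b-\Bigl(1-\frac nN\Bigr)\sum_i\xi_i .
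\]
With $G(\xi)=(L+\diag(b_i))^{-1}$ we have
\[
\partial_i\psi=-b_iG_{ii}(\xi),\qquad \partial_i\partial_j\psi=\delta_{ij}\,b_iG_{ii}(\xi)-b_ib_jG_{ij}(\xi)^2 .
\]
Here $b_iG_{ii}(\xi)\le1$, and the matrix $(b_ib_jG_{ij}(\xi)^2)$ is positive semidefinite by the Schur product theorem. So the Hessian is at most the identity, and
\[
\psi(\xi)\le\psi(0)-\sum_i bG_{ii}\,\xi_i+\frac12\sum_i\xi_i^2 .
\]
Compare the two bounds at $\xi_i=bG_{ii}-1+n/N$.
\end{proof}

\begin{lemma}\label{continuation}
Let $I\subset(2K,\infty)$ be a compact interval of positive length. There are $C$ and $\theta\in(0,1]$, depending only on $K$ and $I$, such that for all laws $\mu,\nu$ on $[-K,K]$ and all integers $r\ge1$
\[
\|\Omega_\nu-\Omega_\mu\|\le\frac Cr+C^r\delta^\theta,\qquad\text{where}\quad\delta=\int_I|G_\nu(u)-G_\mu(u)|^2du .
\]
\end{lemma}

\begin{proof}
Let $\phi=\Omega_\nu-\Omega_\mu$. Then $|\phi'|\le2$, $\phi'$ vanishes outside $[-K,K]$, and $\phi(K)=-\phi(-K)$. Hence
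\begin{equation}\label{sign}
\phi(x)=\frac12\int_{-K}^K\sgn(x-v)\,\phi'(v)\,dv .
\end{equation}
The function $\Phi(z)=-\frac12\int\phi'(v)(z-v)^{-1}dv$ is analytic off $[-K,K]$, including at infinity, and $|\Phi|\le C$ for $|z|\ge3K/2$. By \eqref{MK}, $e^\Phi=G_\nu/G_\mu$. On $I$ the function $\Phi$ is real and $C$-Lipschitz, and $|\Phi|\le C|G_\nu-G_\mu|$. Therefore $\max_I|\Phi|\le C\delta^{1/3}$. The two constants theorem in the domain $\{3K/2<|z|\le\infty\}\setminus I$ gives $|\Phi|\le C\delta^\theta$ on the circle $|z|=2K$. By Cauchy's estimates,
\begin{equation}\label{moments}
\Bigl|\int v^j\phi'(v)\,dv\Bigr|\le C(2K)^{j+1}\delta^\theta,\qquad j\ge0 .
\end{equation}
Convolve the function $\vartheta\mapsto\sgn(x-K\cos\vartheta)$ with the Jackson kernel. This kernel is an even nonnegative trigonometric polynomial of degree at most $r$, with integral $1$ and first absolute moment at most $C/r$. The result has the form $q(K\cos\vartheta)$, where $q$ is a polynomial of degree at most $r$, $|q|\le1$ on $[-K,K]$, and
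\[
\int_{-K}^K|\sgn(x-v)-q(v)|\,dv\le C/r .
\]
Expanding $q$ in Chebyshev polynomials shows that its coefficients are at most $C^r$. Replace the sign by $q$ in \eqref{sign} and use \eqref{moments}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}a)]
By \eqref{holder} and \eqref{mean}, $\E\|w_N-\Omega_\mu\|\le C$ in any case, so we may assume that $\eps$ is small. Take $K$ such that $\mu$ is supported on $[-K+1,K-1]$, and put $\tilde A_N=\chi_K(A_N)$. Since $\rho_N(|x|>K)\le2\eps$, the rank inequality gives
\begin{equation}\label{clipped}
d(\tilde\rho_N,\mu)\le3\eps,\qquad d(\tilde\rho_{N,t},\mu_t)\le3\eps/t .
\end{equation}
Also $\tilde\nu_N=\nu_N^{[K]}$, so $\E W(\nu_N,\tilde\nu_N)\le\int_{|x|>K}|x|\,d\rho_N\le\sqrt{2B\eps}$. By \eqref{holder} and H\"older's inequality,
\begin{equation}\label{unclip}
\E\|w_N-\tilde w_N\|\le C\eps^{1/14}.
\end{equation}

Let $z$ range over a fixed compact interval in $(2K,\infty)$, so far to the right that \eqref{sub} and \eqref{potential} hold. Then $u=z+b$ ranges over an interval $I$ as in Lemma \ref{continuation}. Apply Lemma \ref{logdet} to $L=z-\tilde A_N$ and $n=\lceil tN\rceil$, take expectations and divide by $N$. By invariance,
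\[
\frac12\,\E\Bigl(bG_{\tilde\nu_N}(u)-1+\frac nN\Bigr)^2
\le U_{\tilde\rho_N}(u)-\frac nN\,U_{\tilde\rho_{N,t}}(z)-\Bigl(1-\frac nN\Bigr)\log b-\frac1N\log\binom Nn .
\]
For laws on $[-K,K]$ we have $W\le Cd$. Hence \eqref{clipped}, \eqref{potential} and Stirling's formula bound the right side by $C(\eps+N^{-1}\log N)\le C\sqrt\eps$. Since $bG_\mu(u)=1-t$ by \eqref{sub}, we get
\[
\E\int_I|G_{\tilde\nu_N}(u)-G_\mu(u)|^2du\le C\sqrt\eps .
\]
Lemma \ref{continuation} and Jensen's inequality now give $\E\|\tilde w_N-\Omega_\mu\|\le C/r+C^r\eps^{\theta/2}$. Take $r=\lfloor c\log(1/\eps)\rfloor$ with $c$ small, and add \eqref{unclip}.
\end{proof}

\subsection*{The example}

Free compression is not linear in the measure. We shall see that it nevertheless commutes with averaging over the boundary of an analytic disc of measures. The discs are made from the Hardy space perturbations that are used to prove Krein's indeterminacy criterion (cf.\ \cite{LG}).

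Let $\lambda$ be a law with a finite second moment, and let $f$ be the density of its absolutely continuous part. Let $h$ belong to the Hardy space $H^1(\Cp)$, with $|h|\le f/2$ a.e.\ on $\R$. Recall \cite[Chapter II]{Gar} that $\int h\,dx=0$, and that $\int h(x)(x-z)^{-1}dx$ equals $2\pi ih(z)$ for $\im z>0$ and $0$ for $\im z<0$. Hence
\[
\lambda^\zeta=\lambda+\re(\zeta h(x))\,dx,\qquad|\zeta|<2,
\]
is a probability measure, and
\begin{equation}\label{disc}
G_{\lambda^\zeta}(z)=G_\lambda(z)-\pi i\,\zeta h(z),\qquad z\in\Cp .
\end{equation}

\begin{lemma}\label{meanvalue}
If $\zeta$ is uniform on the unit circle, then $\E(\lambda^\zeta)_s=\lambda_s$ for all $0<s\le1$.
\end{lemma}

\begin{proof}
The case $s=1$ is clear. For $s<1$ we use the iteration method of Belinschi and Bercovici \cite{BB}. Fix $z\in\Cp$ and put $F_\zeta(\omega)=z+(1-s)/G_{\lambda^\zeta}(\omega)$. This map sends $\Cp$ into $\{\im\omega\ge\im z\}$, so it is not an automorphism of $\Cp$. By \eqref{sub} it has the fixed point
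\[
\omega_\zeta=z+\frac{1-s}{s\,G_{(\lambda^\zeta)_s}(z)}\in\Cp .
\]
By the Schwarz lemma, the iterates of $F_\zeta$ started at $i$ converge to $\omega_\zeta$. By \eqref{disc} they are analytic in $\zeta$ for $|\zeta|<2$, and they take values in $\Cp$. Montel's theorem shows that $\omega_\zeta$ is analytic in $\zeta$. Hence so is $G_{(\lambda^\zeta)_s}(z)$, and the mean value property gives the claim.
\end{proof}

\begin{proposition}\label{example}
For $\lambda$ and $h$ as above there is an admissible sequence, with $B=m_2(\lambda)$, such that for every $0<s\le1$ the empirical spectral distribution of $A_{N,s}$ converges to $\lambda_s$ in probability, and for every $z\in\Cp$
\[
|G_{\nu_N}(z)-G_\lambda(z)|\to\pi|h(z)|\qquad\text{in probability.}
\]
\end{proposition}

\begin{proof}
Write $N=N_1+\dots+N_k$, where $k=\lfloor\sqrt N\rfloor$ and the $N_j$ differ by at most one. Choose independent points $\zeta_1,\dots,\zeta_k$, uniform on the unit circle, and then independent matrices $Q_{N_j}(\lambda^{\zeta_j})$. Let $A_N$ be their direct sum, conjugated by an independent uniform permutation. Then $N^{-1}\E\tr A_N^2=m_2(\lambda)$.

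Let $n=\lceil sN\rceil$, and let $n_j$ be the number of indices of the $j$th block that land in $\{1,\dots,n\}$. By Hoeffding's inequality for sampling without replacement, $\max_j|n_j/N_j-s|\to0$ in probability. Condition on the permutation. Then
\[
n^{-1}\tr(z-A_{N,s})^{-1}=\sum_j\frac{n_j}n\,g_j,
\]
where the $g_j$ are independent, $|g_j|\le1/\im z$, and $g_j$ is distributed as the normalized trace of the resolvent of the $n_j\times n_j$ corner of the $j$th block. By (F), bounded convergence in $\zeta_j$, and Lemma \ref{meanvalue}, the means of the $g_j$ tend to $G_{\lambda_s}(z)$. This is uniform in $j$, because (F) holds along every sequence of sizes whose ratio tends to $s$. The variance of the sum is $O(N^{-1/2})$. This proves the first claim.

The measure $\nu_N$ is the spectral measure of a single block at one coordinate. It has the form $\sum_{i=1}^m o_i^2\delta_{x_i}$, where $m$ is the size of the block, $o$ is a uniform unit vector and, given the parameter $\zeta$ of the block, the $x_i$ are i.i.d.\ with law $\lambda^\zeta$. Therefore
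\[
\E|G_{\nu_N}(z)-G_{\lambda^\zeta}(z)|^2\le(\im z)^{-2}\,\E\sum_i o_i^4\to0,
\]
and the second claim follows from \eqref{disc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}b)]
The function $G_\mu$ has finite boundary values almost everywhere. So we can choose an interval $J=[x_0-\ell,x_0+\ell]$ such that $\mu\ge c_1\,dx$ on $J$, with $c_1>0$, and $\sup_{y>0}|G_\mu(x_0+iy)|<\infty$. Put $\eta=t\eps/2$, $\Lambda=\log(1/\eta)$, and
\begin{gather*}
\lambda=(1-\eta)\mu+\eta\,\frac{2\,dx}{\pi(1+x^2)^2},\\
h(z)=\frac{c_0\,e^{-\Lambda q(z)}}{(z+i)^4},\qquad q(z)=1+\frac i\pi\log\frac{z-x_0-\ell}{z-x_0+\ell},
\end{gather*}
where $c_0=\min(1/\pi,c_1/4)$. The function $\re q$ is the harmonic measure of $\R\setminus J$ in $\Cp$. Thus $h\in H^1(\Cp)$, and $|h(x)|$ equals $c_0(1+x^2)^{-2}$ on $J$ and $\eta c_0(1+x^2)^{-2}$ off $J$. In both cases $|h|\le f/2$, where $f$ is the density of the absolutely continuous part of $\lambda$.

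Take the sequence from Proposition \ref{example}. It satisfies \eqref{second} with $B=m_2(\mu)+1$. By \eqref{TV}, for $s\ge t$,
\[
\lim_{N\to\infty}d(\rho_{N,s},\mu_s)=d(\lambda_s,\mu_s)\le\eta/s\le\eps/2 .
\]

Let $z_0=x_0+i/\Lambda$. Then $\re q(z_0)=\frac2\pi\arctan\frac1{\ell\Lambda}\le\frac1{\ell\Lambda}$. So for small $\eps$ we have $|h(z_0)|\ge c_2$, with $c_2>0$ independent of $\eps$. We also have $|G_\lambda(z_0)-G_\mu(z_0)|\le2\eta\Lambda\le c_2$. Hence, with probability tending to one, $|G_{\nu_N}(z_0)-G_\mu(z_0)|\ge c_2$. Since $|G_\mu(z_0)|$ is bounded uniformly in $\eps$, this implies
\[
|\log G_{\nu_N}(z_0)-\log G_\mu(z_0)|\ge c_3>0 .
\]
By \eqref{inverse}, $\|w_N-\Omega_\mu\|\ge2c_3/(\pi\Lambda)\ge c/\log(1/\eps)$.
\end{proof}

\section{Proof of Theorem \ref{th3}}

Part a) is Proposition \ref{det} with $s=1$.

For part b), condition \eqref{krein} and the integrability of $f$ give an outer function $h\in H^1(\Cp)$ with $|h|=f/2$ a.e.\ on $\R$ (see \cite[Chapter II]{Gar}). It has no zeros in $\Cp$. Apply Proposition \ref{example} with $\lambda=\mu$. The corners have the required limits. Cauchy transforms at the point $i$ have modulus at most one, and the exponential is $1$-Lipschitz in the left half-plane. So \eqref{inverse} gives
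\[
\|w_N-\Omega_\mu\|\ge\frac2\pi\,|G_{\nu_N}(i)-G_\mu(i)|,
\]
and the right side tends to $2|h(i)|>0$ in probability.

For part c), it remains to see that every indeterminate moment problem has a solution satisfying \eqref{krein}. This is known \cite{Gab,Berg}, and we recall the reason. Nevanlinna's parametrization (see \cite{Berg}) provides real entire functions with $\mathsf A\mathsf D-\mathsf B\mathsf C=1$ such that, for each constant $\tau\in\Cp$, the function $(\mathsf A\tau-\mathsf C)/(\mathsf B\tau-\mathsf D)$ is the Cauchy transform of a solution. For $\tau=i$ the solution has density $f=\pi^{-1}(\mathsf B^2+\mathsf D^2)^{-1}$. The difference of the transforms for $\tau=i$ and $\tau=2i$ equals
\[
\frac{i}{(i\mathsf B-\mathsf D)(2i\mathsf B-\mathsf D)} .
\]
It is a nonzero function of bounded type in $\Cp$, so the logarithm of its modulus is integrable against $dx/(1+x^2)$. On $\R$ this modulus is at most $\pi f$. Hence $f$ satisfies \eqref{krein}. \qed

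\section{Connection with Wigner and Wishart matrices}

If the corners of an ensemble belong to the same family as the ensemble itself, the law at the second size needs no separate proof. The following proposition contains Theorems 1 and 2 of \cite{Buf}.

\begin{proposition}
a) Let $(X_{ij})_{i,j\ge1}$ be a real symmetric random array with finite second moments, all of whose corners $X_N$ are permutation invariant. The diagram of $X_N/\sqrt N$ converges to $\Omega$ uniformly in probability if and only if the mean spectral distribution of $X_N/\sqrt N$ converges to the semicircle law.

b) For each $M$ let $\xi_1,\xi_2,\dots$ be i.i.d.\ vectors in $\R^M$ with $\E\xi_1\xi_1^T=1$ and $\E|\xi_1|^4\le CM^2$, and let $Y_{N,M}$ be the Gram matrix of $\xi_1,\dots,\xi_N$. Suppose that, whenever $M/N\to\alpha\in[1,\infty)$, the mean spectral distribution of $Y_{N,M}/N$ converges to the Marchenko--Pastur law with parameter $\alpha$. Then, in the same limit, the diagram of $Y_{N,M}/N$ converges to $\Omega_\alpha$ uniformly in probability.
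\end{proposition}

\begin{proof}
Both sequences are admissible; in b) the left side of \eqref{second} equals $(\E|\xi_1|^4+(N-1)M)/N^2$. The limit laws have $R$-transforms $g$ and $\alpha/(1-g)$. The corners of size $n=\lceil tN\rceil$ are $\sqrt{n/N}\cdot X_n/\sqrt n$ and $(n/N)\cdot Y_{n,M}/n$. Their limit laws have $R$-transforms $tg$ and $\alpha/(1-tg)$. So condition a) of Theorem \ref{th1} holds. The ``only if'' part of a) follows from Lemma \ref{equiv} and \eqref{mean}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AO} N.~Anari, S.~Oveis Gharan, \emph{A generalization of permanent inequalities and applications in counting and optimization}, Proc. STOC 2017.

\bibitem{AF} G.~Anderson, B.~Farrell, \emph{Asymptotically liberating sequences of random unitary matrices}, Adv. Math. 255 (2014).

\bibitem{BB} S.~Belinschi, H.~Bercovici, \emph{A new approach to subordination results in free probability}, J. Anal. Math. 101 (2007).

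\bibitem{Berg} C.~Berg, \emph{Indeterminate moment problems and the theory of entire functions}, J. Comput. Appl. Math. 65 (1995).

\bibitem{Buf} A.~Bufetov, \emph{Kerov's interlacing sequences and random matrices}, arXiv:1211.1507.

\bibitem{CE} G.~Cipolloni, L.~Erd\H os, \emph{Fluctuations for differences of linear eigenvalue statistics for sample covariance matrices}, Random Matrices Theory Appl. 9 (2020).

\bibitem{CS} B.~Collins, P.~\'Sniady, \emph{Integration with respect to the Haar measure on unitary, orthogonal and symplectic group}, Comm. Math. Phys. 264 (2006).

\bibitem{ES} L.~Erd\H os, D.~Schr\"oder, \emph{Fluctuations of rectangular Young diagrams of interlacing Wigner eigenvalues}, arXiv:1608.05163.

\bibitem{FH} K.~Fujie, T.~Hasebe, \emph{The spectra of principal submatrices in rotationally invariant Hermitian random matrices and the Markov--Krein correspondence}, arXiv:2103.09025.

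\bibitem{Gab} J.-P.~Gabardo, \emph{A maximum entropy approach to the classical moment problem}, J. Funct. Anal. 106 (1992).

\bibitem{Gar} J.~Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.

\bibitem{GY} G.~Goel, A.~Yao, \emph{A quantized analogue of the Markov--Krein correspondence}, arXiv:2011.10724.

\bibitem{Ker} S.~Kerov, \emph{Transition probabilities of continual Young diagrams and the Markov moment problem}, Funct. Anal. Appl. 27 (1993).

\bibitem{Ker1} S.~Kerov, \emph{Asymptotics of the separation of roots of orthogonal polynomials}, St. Petersburg Math. J. 5 (1994).

\bibitem{Kun} D.~Kunisky, \emph{Generic MANOVA limit theorems for products of projections}, arXiv:2301.09543.

\bibitem{LG} M.~L\'opez-Garc\'ia, \emph{Krein condition and the Hilbert transform}, Electron. Commun. Probab. 25 (2020), no.~71.

\bibitem{NS} A.~Nica, R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

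\bibitem{ST} D.~Shlyakhtenko, T.~Tao, \emph{Fractional free convolution powers}, Indiana Univ. Math. J. 71 (2022).

\bibitem{Sod} S.~Sodin, \emph{Fluctuations of interlacing sequences}, arXiv:1610.02690.

\bibitem{Voi} D.~Voiculescu, \emph{Limit laws for random matrices and free products}, Invent. Math. 104 (1991).

\end{thebibliography}

\end{document}
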